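# Exact Worst-Case Laplacian Drift under Adversarial Attacks on Hypergraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral Hypergraph Neural Networks (HGNNs) depend on the hypergraph through its normalized Laplacian, so it matters how far an attacker can move this operator. Arafat et al. (2026) bound this drift under row and column budgets on the incidence matrix, but the gap between their upper and lower bounds grows with two condition numbers. We determine the worst case exactly. Let $a$ and $b$ be the budgets divided by the minimum node degree and the minimum hyperedge size. Then the worst-case drift in spectral norm is
$$\Big(\sqrt{a(1-b)}+\sqrt{b(1-a)}\Big)^2$$
when $a+b\le1$, and it is $1$ otherwise. The upper bound holds for all nonnegative incidence matrices, and binary, regular, uniform hypergraphs approach it. We also find the exact worst case for graphs, for degree-preserving attacks, for attacks that keep the minimum degrees (when $a,b\le 1/2$), and for linear propagation of every depth.

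## 1. Introduction

Co-authorship records, shopping baskets and protein complexes all relate many entities at once, and they are naturally stored as hypergraphs. Spectral HGNNs (Feng et al., 2019) learn from such data by smoothing node features with the normalized Laplacian of Zhou et al. (2006). An attacker who edits node–hyperedge incidences can influence these models only by changing that operator. We ask *how large the change can be under a given budget*.

**Why Is the Existing Bound Not Enough?** Arafat et al. (2026) build an attack and a defense around the sensitivity of the Laplacian, and their Theorem 2 estimates that sensitivity. The proof bounds the incidence matrix and the degree matrices separately. This introduces the factor $\kappa=(d_{\max}/d_{\min})(\delta_{\max}/\delta_{\min})$, where $d$ denotes node degrees and $\delta$ hyperedge sizes. The drift never exceeds $1$, yet with budgets of $5\%$ and $\kappa=100$ the bound exceeds $11$. We show that the true worst case at these budgets is $0.19$, whatever the value of $\kappa$.

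**Related Works: Perturbation of Normalized Laplacians.** The closest result, and the only one we know for this threat model, is that of Arafat et al. (2026). We recall it in Section 3. For graphs, Kenlay et al. (2021a) bound the drift under degree-preserving rewiring, and Kenlay et al. (2021b) allow general edits. We borrow their split into kept, deleted and added entries. They then take maximum row sums, which introduces ratios between neighboring degrees. Keriven & Vaiter (2020, Lemma 11) bound the drift through unnormalized matrices and the minimum degree. Manir & Oates (2026) treat single edits under a bounded degree ratio. Other works pass from closeness of operators to closeness of network outputs, for graphs (Levie et al., 2019) and for hypergraphs (Hayhoe et al., 2022).

**Our contributions** are the following.

**i) Exact drift.** Theorem 2 replaces the two bounds of Arafat et al. by one exact value. It contains no condition number and does not assume that the minimum degrees are maintained. The same argument settles the graph case (Theorem 1).

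**ii) Stealthy adversaries.** Theorem 3 gives the exact value under two unnoticeability constraints. It also shows that the upper bound stated by Arafat et al. differs from the one they derive in an essential way: the stated bound can fail for unbalanced budgets.

**iii) Deep propagation.** Theorem 4 gives the exact value for every filter with nonnegative coefficients in the propagation matrix.

## 2. Background: Hypergraphs and Laplacians

A **hypergraph** is given by an incidence matrix $H\in\mathbb R_{\ge0}^{n\times m}$. Its node degrees $d_v=\sum_eH_{ve}$ and hyperedge degrees $\delta_e=\sum_vH_{ve}$ are assumed positive. It is *$(d,\delta)$-regular* if $H$ is binary, all $d_v=d$, and all $\delta_e=\delta$. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm.

For any nonnegative matrix $N$ with row sums $r_v$ and column sums $c_e$, put
$$\widehat N_{ve}\triangleq N_{ve}/\sqrt{r_vc_e},$$
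with $\widehat N_{ve}=0$ when $N_{ve}=0$. The **propagation matrix** and the **normalized Laplacian** of $H$ are
$$M_H\triangleq\widehat H\widehat H^\top=D_v^{-1/2}HD_e^{-1}H^\top D_v^{-1/2},\qquad L_H\triangleq I-M_H,$$
where $D_v$ and $D_e$ are the diagonal degree matrices. Hyperedge weights are covered by scaling the columns of $H$. Since $\|\widehat H\|\le1$ (Lemma 1), we have $0\preceq L_H\preceq I$. Hence any two hypergraph Laplacians differ by at most $1$ in norm. A graph with symmetric adjacency matrix $A\ge0$ has Laplacian $L_{\mathcal G}=I-\widehat A$.

## 3. Formalizing the Adversaries

**I. Threat Model.** The attacker replaces $H$ by a hypergraph $H'=H+\Delta H$ with degrees $d'_v$ and $\delta'_e$. *Adversary-H* of Arafat et al. obeys
$$\max_v\sum_e|\Delta H_{ve}|\le\epsilon_{\rm row},\qquad\max_e\sum_v|\Delta H_{ve}|\le\epsilon_{\rm col}.$$
Its relative budgets are $a=\epsilon_{\rm row}/d_{\min}$ and $b=\epsilon_{\rm col}/\delta_{\min}$. Our upper bounds cover a stronger attacker, whose budget at each node and hyperedge grows with the degree there.

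**Definition 1** (Relative budgets). For $a,b>0$, the pair $(H,H')$ is *$(a,b)$-close* if, for all $v$ and $e$,
$$\sum_e|\Delta H_{ve}|\le a\max(d_v,d'_v),\qquad\sum_v|\Delta H_{ve}|\le b\max(\delta_e,\delta'_e).\tag{1}$$
It is *strongly $(a,b)$-close* if (1) holds with $\min$ in place of $\max$. It is *degree-preserving* if $d'_v=d_v$ and $\delta'_e=\delta_e$ for all $v$ and $e$.

Adversary-H always produces an $(a,b)$-close pair. The appendix of Arafat et al. additionally assumes
$$d'_{\min}\ge d_{\min},\qquad\delta'_{\min}\ge\delta_{\min},\tag{2}$$
and then the pair is strongly $(a,b)$-close.

**II. Known Bounds.** Theorem 2 of Arafat et al. states that $\|L_H-L_{H'}\|$ is at most
$$U_{\rm stated}=(2\sqrt{ab}+ab)\big((1+a)\sqrt\kappa+\kappa\big).$$
Its proof, which uses (2), ends at a different expression:
$$U_{\rm derived}=(1+a)\big(ab+2\sqrt{\kappa ab}\big)+\kappa(a+b+ab).$$
Their lower bound $2\sqrt{ab}+ab$ is existential. It comes from a degree-preserving pair in which $H'$ has negative entries.

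## 4. Theoretical Analysis

All proofs are in Appendix A.

**I. Exact Drift on Graphs and Hypergraphs.** We start with graphs, where symmetry leaves a single budget.

**Theorem 1** (Exact impact on graphs). *Let $0<a\le1$. Let $A,A'$ be symmetric nonnegative matrices with positive degrees and $\sum_j|A'_{ij}-A_{ij}|\le a\max(d_i,d_i')$ for all $i$. Then*
$$\|L_{\mathcal G}-L_{\mathcal G'}\|\le2a.$$
*For all integers $0<\epsilon<d$, equality holds with $a=\epsilon/d$ for some simple $d$-regular graph and the deletion of $\epsilon$ edges at each node.*

*Implications:* Theorem 1 of Arafat et al. gives $(a+a^2)(1+d_{\max}/d_{\min})$. Both the quadratic term and the degree ratio can be removed.

For hypergraphs, define
$$\Phi(a,b)\triangleq\begin{cases}\big(\sqrt{a(1-b)}+\sqrt{b(1-a)}\big)^2,&a+b\le1,\\[2pt]1,&a+b\ge1.\end{cases}$$
In the first case, $\Phi(a,b)=\sin^2(\arcsin\sqrt a+\arcsin\sqrt b)$.

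**Theorem 2** (Exact impact of Adversary-H).

*(a) Every $(a,b)$-close pair satisfies*
$$\|L_H-L_{H'}\|\le\Phi(a,b).$$

*(b) Fix integers $0<\epsilon_{\rm row}<d$ and $0<\epsilon_{\rm col}<\delta$. Let $H$ range over $(d,\delta)$-regular hypergraphs, and let $H'$ range over the binary matrices that Adversary-H obtains by deleting incidences. Then*
$$\sup\|L_H-L_{H'}\|=\Phi(\epsilon_{\rm row}/d,\ \epsilon_{\rm col}/\delta).$$
*This remains true if any two hyperedges of $H$ must share at most one node.*

*Implications:* (1) The improvement is strict for all parameters, since $\Phi<(\sqrt a+\sqrt b)^2<U_{\rm derived}$. It is also unbounded, since $U_{\rm derived}\ge\kappa(a+b)\ge\frac\kappa2\Phi$.

(2) Knowing $d_{\max}$ and $\delta_{\max}$ cannot improve the bound. Adding an untouched $(d_{\max},\delta_{\max})$-regular component in part (b) changes neither the drift nor $a,b$. By rational approximation, part (a) is also optimal for all real $a,b>0$.

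(3) Arafat et al. infer that the drift is governed by the product of the budgets. However, $\Phi(a,b)\to a$ as $b\to0$ for $a\le 1$. A defender therefore has to control both budgets.

**II. Exact Drift under Unnoticeability.** Define
$$\Phi_+(a,b)\triangleq\frac{(\sqrt a+\sqrt b)^2}{(1+a)(1+b)},\qquad\Psi(a,b)\triangleq\sqrt{a(2-a)\,b(2-b)}.$$

**Theorem 3** (Exact impact of stealthy adversaries).

*(a) If $a,b\le1/2$, every strongly $(a,b)$-close pair satisfies $\|L_H-L_{H'}\|\le\Phi_+(a,b)$.*

*(b) If $a,b\le1$, every degree-preserving $(a,b)$-close pair satisfies $\|L_H-L_{H'}\|\le\Psi(a,b)$.*

*(c) Fix positive integers $d,\delta,\epsilon_{\rm row},\epsilon_{\rm col}$ with $a=\epsilon_{\rm row}/d$ and $b=\epsilon_{\rm col}/\delta$ in the respective range. Consider binary attacks by Adversary-H on $(d,\delta)$-regular hypergraphs. The supremum of the drift over insertion-only attacks is $\Phi_+(a,b)$. If both budgets are even, the supremum over degree-preserving attacks is $\Psi(a,b)$.*

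The parity condition loses nothing, because a binary degree-preserving attack flips an even number of entries in each row and column.

*Implications:* (1) Insertions satisfy (2). So for $a,b\le1/2$, the value $\Phi_+$ is the exact answer under the hypotheses of the appendix of Arafat et al.

(2) The bound $U_{\rm stated}$ is false in general. Take $d=2$, $\delta=200$ and $\epsilon_{\rm row}=\epsilon_{\rm col}=1$. Then $\kappa=1$ and $U_{\rm stated}=0.25625$, whereas insertions produce drift above $0.4$.

(3) A product law does hold for degree-preserving attacks, since $\Psi<2\sqrt{ab}$. This also shows that, for $a,b\le1$, no nonnegative degree-preserving pair reaches the earlier lower bound $2\sqrt{ab}+ab$.

**III. Exact Drift of Deep Propagation.** Telescoping gives $\|M^k-M'^k\|\le k\|M-M'\|$ for contractions (Levie et al., 2019). The exact worst case is smaller.

**Theorem 4** (Exact impact on filters). *Let $h(z)=\sum_{k\ge0}h_kz^k$ with $h_k\ge0$ and $h(1)<\infty$. Every $(a,b)$-close pair satisfies*
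$$\|h(M_H)-h(M_{H'})\|\le h(1)-h\big(1-\Phi(a,b)\big).$$
*The right side is the supremum over the pairs in Theorem 2(b).*

*Implications:* The exact worst case is $1-(1-\Phi)^k$ for $k$ linear layers. The case $k=2$ is the propagation operator of the LinHGNN surrogate of Arafat et al. For $t>0$, the worst case is $1-e^{-t\Phi}$ for the heat kernel $e^{-tL}$, and $t\Phi/(1+t\Phi)$ for the label-propagation filter $(I+tL)^{-1}$.

## 5. Numerical Comparison

Table 1 evaluates the formulas above. The second row shows the cost of the condition number. The third row is the counterexample to $U_{\rm stated}$.

*Table 1.* Earlier bounds and exact worst-case values.

| $a$ | $b$ | $\kappa$ | $U_{\rm stated}$ | $U_{\rm derived}$ | $\Phi$ (all attacks) | $\Phi_+$ (under (2)) | $\Psi$ (degree-preserving) |
|---|---|---|---|---|---|---|---|
| 0.05 | 0.05 | 1 | 0.210 | 0.210 | 0.190 | 0.181 | 0.098 |
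| 0.05 | 0.05 | 100 | 11.33 | 11.30 | 0.190 | 0.181 | 0.098 |
| 0.5 | 0.005 | 1 | 0.256 | 0.661 | 0.571 | 0.401 | 0.086 |

## 6. Conclusion and Future Directions

The worst-case drift of the normalized hypergraph Laplacian depends only on the two relative budgets, and it equals $\Phi(a,b)$. Two restricted cases remain open: strongly close pairs with a budget above $1/2$, and attacks that preserve node degrees but not hyperedge sizes. Theorem 2(a) bounds both.

*Limitations.* Our values are suprema over hypergraphs of unbounded size, and a particular hypergraph may be less sensitive. They measure the change of an operator, which does not by itself determine the loss of accuracy.

## References

Arafat, N. A., Basu, D., Gel, Y. R., and Rawat, D. B. Adversarial attacks and robust training for hypergraph neural networks. *ICML*, PMLR 306, 2026.

Bilu, Y. and Linial, N. Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica*, 26, 2006.

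Böttcher, A. and Grudsky, S. M. *Spectral Properties of Banded Toeplitz Matrices*. SIAM, 2005.

Feng, Y., You, H., Zhang, Z., Ji, R., and Gao, Y. Hypergraph neural networks. *AAAI*, 2019.

Gross, J. L. and Tucker, T. W. *Topological Graph Theory*. Wiley, 1987.

Hayhoe, M., Riess, H., Preciado, V. M., and Ribeiro, A. Stable and transferable hyper-graph neural networks. arXiv:2211.06513, 2022.

Kenlay, H., Thanou, D., and Dong, X. On the stability of graph convolutional neural networks under edge rewiring. *ICASSP*, 2021a. arXiv:2010.13747.

Kenlay, H., Thanou, D., and Dong, X. Interpretable stability bounds for spectral graph filters. *ICML*, 2021b. arXiv:2102.09587.

Keriven, N. and Vaiter, S. Sparse and smooth: improved guarantees for spectral clustering in the dynamic stochastic block model. arXiv:2002.02892, 2020.

Levie, R., Isufi, E., and Kutyniok, G. On the transferability of spectral graph filters. *SampTA*, 2019.

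Manir, S. B. and Oates, T. ASEHybrid: When geometry matters beyond homophily in graph neural networks. arXiv:2601.18912, 2026.

Zhou, D., Huang, J., and Schölkopf, B. Learning with hypergraphs: Clustering, classification, and embedding. *NIPS*, 2006.

# A. Details of Theoretical Analysis

The proofs use Lemmas 1–4, which are proved in Section A.6.

## A.1. Decomposing a Perturbation

Let $K=\min(H,H')$ entrywise, $R=H-K$ and $J=H'-K$. These are the kept, removed and inserted incidences, and $|\Delta H|=R+J$. Define the removed and inserted fractions
$$s_v=\frac{\sum_eR_{ve}}{d_v},\quad s'_v=\frac{\sum_eJ_{ve}}{d'_v},\quad t_e=\frac{\sum_vR_{ve}}{\delta_e},\quad t'_e=\frac{\sum_vJ_{ve}}{\delta'_e},$$
and put $\mu_v=\min(s_v,s'_v)$ and $\nu_e=\min(t_e,t'_e)$.

Row $v$ of $K$ sums to $(1-s_v)d_v=(1-s'_v)d'_v$, and likewise for columns. In particular, $d_v\ge d_v'$ implies $s_v\ge s_v'$. Normalizing each part by its own row and column sums gives
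$$\begin{aligned}\widehat H_{ve}&=\sqrt{(1-s_v)(1-t_e)}\,\widehat K_{ve}+\sqrt{s_vt_e}\,\widehat R_{ve},\\ \widehat{H'}_{ve}&=\sqrt{(1-s'_v)(1-t'_e)}\,\widehat K_{ve}+\sqrt{s'_vt'_e}\,\widehat J_{ve}.\end{aligned}\tag{3}$$
The coefficient of $\widehat K_{ve}$ changes by
$$\phi_{ve}\triangleq\sqrt{(1-s'_v)(1-t'_e)}-\sqrt{(1-s_v)(1-t_e)}.$$

**Proposition 1** (Drift of the normalized incidence matrix). *Let $a,b\in(0,1]$, $p=\sqrt{(1-a)(1-b)}$ and $q=\sqrt{ab}$. Every $(a,b)$-close pair satisfies*
$$\|\widehat H-\widehat{H'}\|\le1-p+q.$$

*Proof.* **Step 1: Translating the budgets.** We claim
$$\max(s_v,s'_v)\le a,\qquad s_v+s'_v\le a(1+\mu_v).\tag{4}$$
The hypothesis and the claim are symmetric in $H$ and $H'$, so assume $d_v\ge d'_v$. Then $\mu_v=s'_v$, and (1) reads $s_v+s'_vd'_v/d_v\le a$. This gives $s_v\le a$. It also gives $1-d'_v/d_v=s_v-s'_vd'_v/d_v\le a$. Therefore
$$s_v+s'_v=\Big(s_v+s'_v\frac{d'_v}{d_v}\Big)+s'_v\Big(1-\frac{d'_v}{d_v}\Big)\le a+a\mu_v.$$
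In the same way, $\max(t_e,t'_e)\le b$ and $t_e+t'_e\le b(1+\nu_e)$.

**Step 2: Bounding the change on kept incidences.** Put $z=\sqrt{(1-\mu_v)(1-\nu_e)}\le1$. By Step 1, both square roots in $\phi_{ve}$ lie in $[p,z]$. Hence
$$|\phi_{ve}|\le z-p\le(1-p)z.\tag{5}$$

**Step 3: Balancing the two effects.** Mixing insertions with deletions costs a factor $1+\mu_v$ in (4), and (5) compensates for it. Set
$$P_v=(1-p)(1-\mu_v),\qquad Q_e=(1-p)(1-\nu_e),\qquad\theta=\sqrt{b/a}.$$
Then $|\phi_{ve}|\le\sqrt{P_vQ_e}$ by (5). Cauchy–Schwarz gives $p+q\le1$, so
$$P_v+\theta(s_v+s'_v)\le(1-p)(1-\mu_v)+q(1+\mu_v)\le1-p+q.$$
Likewise $Q_e+\theta^{-1}(t_e+t'_e)\le1-p+q$. Lemma 2(a) completes the proof. ∎

## A.2. Proof for Graph Adversaries

*Proof of Theorem 1.* **Part a: Upper bound.** By symmetry, $(A,A')$ is $(a,a)$-close. Proposition 1 with $p=1-a$ and $q=a$ gives $\|\widehat A-\widehat{A'}\|\le2a$.

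**Part b: Lower bound.** Take two sets of $2d$ nodes. Join them by a $(d-\epsilon)$-regular bipartite graph, and place an $\epsilon$-regular graph inside each set. The attacker deletes all inside edges. Consider the vector equal to $1$ on one set and $-1$ on the other. It is an eigenvector of $\widehat A$ with eigenvalue $-1+2\epsilon/d$, and of $\widehat{A'}$ with eigenvalue $-1$. ∎

## A.3. Proof for Hypergraph Adversaries

*Proof of Theorem 2.* **Part a: Upper bound.** If $a+b\ge1$, the bound follows from $0\preceq L_H,L_{H'}\preceq I$. Otherwise $q<p$, so $1-p+q<1$. Proposition 1 and Lemma 2(b) give
$$\|L_H-L_{H'}\|\le1-(p-q)^2=a(1-b)+b(1-a)+2pq=\Phi(a,b).\tag{6}$$

**Part b: Lower bound.**

**Step 1: Chains.** Let $\alpha,\beta\in(0,1)$ and $\ell\ge4$. Partition the nodes into $V_1,\dots,V_\ell$ and the hyperedges into $E_1,\dots,E_\ell$. An *$(\alpha,\beta)$-chain of length $\ell$* is a pair $(K,R)$ of binary matrices with the following properties.

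- $K$ is supported on the blocks $V_i\times E_i$, and $R$ on the blocks $V_i\times E_{i+1}$.
- Each of these blocks has constant positive row sums and constant positive column sums.
- $R$ carries a fraction $\alpha$ of each row sum of $K+R$ outside $V_\ell$, and a fraction $\beta$ of each column sum outside $E_1$.

Let $u_i$ and $w_i$ be the indicator vectors of $V_i$ and $E_i$, scaled to unit length. A block on $V\times E$ with row sums $r$ and column sums $c$ has $r|V|=c|E|$. So its normalization maps the unit constant vector on either side to that on the other. Thus
$$\widehat K^\top u_i=w_i,\qquad\widehat Kw_i=u_i,\qquad\widehat R^\top u_i=w_{i+1}\ \ (i<\ell).$$
In particular $L_Ku_i=0$ for all $i$. Write $B=\widehat{K+R}$, and now let $p=\sqrt{(1-\alpha)(1-\beta)}$ and $q=\sqrt{\alpha\beta}$. By (3),
$$B^\top u_i=p\,w_i+q\,w_{i+1}\quad(2\le i<\ell),\qquad B^\top u_\ell=\sqrt{1-\beta}\,w_\ell.\tag{7}$$

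**Step 2: Witness vectors.** For any sequence of $(\alpha,\beta)$-chains with $\ell\to\infty$, we find unit vectors $x_\ell$ such that
$$L_Kx_\ell=0,\qquad x_\ell^\top L_{K+R}\,x_\ell\to\Phi(\alpha,\beta).\tag{8}$$
Away from the ends, (7) is a bidiagonal Toeplitz matrix, and we use the standard test vectors for such matrices (see Böttcher & Grudsky, 2005). Both lie in the span of the $u_i$, so the first condition in (8) holds.

*Case $\alpha+\beta\le1$.* Take $x_\ell=(\ell-2)^{-1/2}\sum_{i=2}^{\ell-1}(-1)^iu_i$. By (7),
$$\|B^\top x_\ell\|^2=\frac{(\ell-3)(p-q)^2+p^2+q^2}{\ell-2}\to(p-q)^2.$$
The limit equals $1-\Phi(\alpha,\beta)$, by the identity in (6).

*Case $\alpha+\beta>1$.* Now $\zeta=-q/p$ satisfies $|\zeta|>1$. Take
$$y=\sum_{i=2}^{\ell-1}\zeta^iu_i+\sqrt{1-\alpha}\,\zeta^\ell u_\ell.$$
For $3\le j\le\ell$, the coefficient of $w_j$ in $B^\top y$ is $p\zeta^j+q\zeta^{j-1}=0$. Hence $B^\top y=p\zeta^2w_2$, while $\|y\|\ge|\zeta|^{\ell-1}\to\infty$. So $x_\ell=y/\|y\|$ satisfies $\|B^\top x_\ell\|\to0$. This proves (8).

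**Step 3: Meeting the budgets.** By Lemma 3, we may prescribe the row and column sums of each block. Give every block of $R$ the sums $(\epsilon_{\rm row},\epsilon_{\rm col})$. Give every block of $K$ the sums $(d-\epsilon_{\rm row},\delta-\epsilon_{\rm col})$, except that its row sums on $V_\ell$ are $d$ and its column sums on $E_1$ are $\delta$.

This is an $(\epsilon_{\rm row}/d,\epsilon_{\rm col}/\delta)$-chain. The hypergraph $H=K+R$ is $(d,\delta)$-regular, and by Lemma 3 its hyperedges pairwise share at most one node. Adversary-H can delete $R$ to obtain $H'=K$. Now (8) and part (a) give the claimed supremum. ∎

## A.4. Proof for Stealthy Adversaries

*Proof of Theorem 3.* **Part a: Upper bound for strongly close pairs.** Put
$$\alpha=\frac a{1+a},\quad\beta=\frac b{1+b},\quad p=\sqrt{(1-\alpha)(1-\beta)},\quad q=\sqrt{\alpha\beta},\quad\omega=1-p.$$
Then $\alpha,\beta\le1/3$, $\omega\ge(\alpha+\beta)/2$, and $\Phi(\alpha,\beta)=\Phi_+(a,b)$.

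**Step 1: Translating the budgets.** Fix $v$, write $\mu=\mu_v$, and assume by symmetry that $d_v\ge d'_v$. In units of $d'_v$, row $v$ has inserted mass $\mu$, kept mass $1-\mu$, and removed mass $r$ with $\mu\le r\le a-\mu$. Hence $\mu\le a/2$, and
$$s_v=\frac r{1-\mu+r}\le\frac{a-\mu}{1+a-2\mu}=\alpha-\frac{\mu(1-a)}{(1+a)(1+a-2\mu)}\le\alpha-\frac{\mu(1-a)}{(1+a)^2}.$$
Since $1-(1-a)/(1+a)^2=\alpha(3-2\alpha)$, we obtain
$$\max(s_v,s'_v)\le\alpha,\qquad s_v+s'_v\le\alpha\big(1+(3-2\alpha)\mu_v\big).\tag{9}$$
The same holds for columns, with $\beta$ and $\nu_e\le b/2$.

**Step 2: Bounding the change on kept incidences.** As in the first inequality of (5), and then by AM–GM,
$$|\phi_{ve}|\le\sqrt{(1-\mu_v)(1-\nu_e)}-p\le\omega-\frac{\mu_v+\nu_e}2\le\omega\Big(1-\frac{\mu_v}{2\omega}\Big)\Big(1-\frac{\nu_e}{2\omega}\Big).$$
So $|\phi_{ve}|\le\sqrt{P_vQ_e}$ for $P_v=\omega(1-\frac{\mu_v}{2\omega})^2$ and $Q_e=\omega(1-\frac{\nu_e}{2\omega})^2$.

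**Step 3: Balancing the two effects.** Let $\theta=\sqrt{\beta/\alpha}$. By (9),
$$P_v+\theta(s_v+s'_v)\le\omega+q-\mu_v\Big[1-\frac{\mu_v}{4\omega}-q(3-2\alpha)\Big].$$
We show that the bracket is positive. Put $y=\sqrt{3\beta}\in(0,1]$. The function $\sqrt\alpha(3-2\alpha)$ increases on $[0,1/3]$, so $q(3-2\alpha)\le7y/9$. Also
$$\frac{\mu_v}{4\omega}\le\frac a{4(\alpha+\beta)}=\frac{1+a}{4(1+\beta/\alpha)}\le\frac3{8(1+y^2)}.$$
The sum of these two bounds has derivative at least $7/9-3/8>0$ in $y$. It is therefore at most $7/9+3/16=139/144<1$.

The column condition follows by exchanging $\alpha$ and $\beta$. Lemma 2 with $\rho=1-p+q<1$ gives drift at most $1-(p-q)^2=\Phi_+(a,b)$.

**Part b: Upper bound for degree-preserving pairs.**

**Step 1: Expanding the quadratic form.** Here $s_v=s'_v\le a/2$ and $t_e=t'_e\le\tau$, where $\tau=b/2\le1/2$. Fix a unit vector $x$ and let $\sigma=\sum_vs_vx_v^2\le a/2$. With $\odot$ the entrywise product, define
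$$g=\widehat K^\top(\sqrt{1-s}\odot x),\qquad\xi=\widehat R^\top(\sqrt s\odot x),\qquad\eta=\widehat J^\top(\sqrt s\odot x).$$
Lemma 1 gives $\|g\|^2\le1-\sigma$ and $\|\xi\|^2,\|\eta\|^2\le\sigma$. Put $y=(\eta-\xi)/2$, $z=(\eta+\xi)/2$, $Y=\|y\|^2$ and $\gamma=|y^\top z|$. Then
$$Y+\|z\|^2+2\gamma=\max(\|\xi\|^2,\|\eta\|^2)\le\sigma,$$
and consequently
$$\|g\|^2+\|z\|^2\le1-Y-2\gamma,\qquad Y+\gamma\le a/2.\tag{10}$$
By (3), $(\widehat H^\top x)_e=\sqrt{1-t_e}\,g_e+\sqrt{t_e}\,\xi_e$, and the same holds for $H'$ with $\eta$ in place of $\xi$. Subtracting squares gives
$$\tfrac14x^\top(L_H-L_{H'})x=\sum_ey_e\Big[\sqrt{t_e(1-t_e)}\,g_e+(t_e-\tau)z_e\Big]+\tau\,y^\top z.$$

**Step 2: Applying Cauchy–Schwarz.** We have $\tau\le\sqrt{\tau(1-\tau)}$ and
$$t_e(1-t_e)+(t_e-\tau)^2=t_e(1-2\tau)+\tau^2\le\tau(1-\tau).$$
Apply Cauchy–Schwarz inside each bracket and then over $e$. With (10), this gives
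$$\tfrac14|x^\top(L_H-L_{H'})x|\le\sqrt{\tau(1-\tau)}\Big(\sqrt{Y(1-Y-2\gamma)}+\gamma\Big).$$
By Cauchy–Schwarz once more, the last factor is at most $\sqrt{(Y+\gamma)(1-Y-\gamma)}$. Since $Y+\gamma\le a/2\le1/2$, this is at most $\sqrt{\frac a2(1-\frac a2)}$. Multiplying by $4$ yields $\Psi(a,b)$.

**Part c: Lower bounds.**

**Step 1: Insertions.** By Lemma 3, take a chain whose $K$-blocks have sums $(d,\delta)$ and whose $R$-blocks have sums $(\epsilon_{\rm row},\epsilon_{\rm col})$. It is an $(\frac a{1+a},\frac b{1+b})$-chain. Let $H=K$ and $H'=K+R$. By (8) and part (a), the drift tends to $\Phi_+(a,b)$.

**Step 2: Degree-preserving attacks.** Take the chain from Step 3 of Section A.3 with both budgets halved. It is an $(a/2,b/2)$-chain, and $K+R$ is $(d,\delta)$-regular. Set
$$H=\begin{pmatrix}K+R&0\\0&K+R\end{pmatrix},\qquad H'=\begin{pmatrix}K&R\\R&K\end{pmatrix}.$$
This pair preserves all degrees and obeys the budgets. Both matrices are 2-lifts in the sense of Bilu & Linial (2006). As in the construction of Arafat et al., the witness has opposite signs on the two halves.

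Let $y=(\ell-2)^{-1/2}\sum_{i=2}^{\ell-1}u_i$ and $x=(y,-y)/\sqrt2$. On such vectors, passing from $H$ to $H'$ replaces $q$ by $-q$ in (7). Hence
$$\|\widehat H^\top x\|^2-\|\widehat{H'}^\top x\|^2=\frac{\ell-3}{\ell-2}\big((p+q)^2-(p-q)^2\big)\to4pq.$$
For $\alpha=a/2$ and $\beta=b/2$, we have $4pq=\Psi(a,b)$. ∎

## A.5. Proof for Deep Propagation

*Proof of Theorem 4.* Write $\Phi=\Phi(a,b)$.

**Part a: Upper bound.** Theorem 2(a) and Lemma 4 give $\|M_H^k-M_{H'}^k\|\le1-(1-\Phi)^k$ for $k\ge1$. Multiply by $h_k$ and sum.

**Part b: Lower bound.** Take the pairs of Section A.3 and the vectors $x_\ell$ from (8). Since $L_{H'}x_\ell=0$, Theorem 2(a) gives $\|L_Hx_\ell\|\le\Phi$. Therefore
$$\|(L_H-\Phi I)x_\ell\|^2\le2\Phi^2-2\Phi\,x_\ell^\top L_Hx_\ell\to0.$$
It follows that $x_\ell^\top M_H^kx_\ell\to(1-\Phi)^k$ for each $k\ge1$, while $x_\ell^\top M_{H'}^kx_\ell=1$. Dominated convergence gives
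$$x_\ell^\top\big(h(M_{H'})-h(M_H)\big)x_\ell\to h(1)-h(1-\Phi).\qquad∎$$

## A.6. Technical Results

The first lemma is a case of the classical Schur test.

**Lemma 1** (Normalized matrices are contractions). *Every nonnegative matrix $N$ satisfies $\|\widehat N\|\le1$.*

*Proof.* Summing over the nonzero entries of $N$ and applying Cauchy–Schwarz,
$$|x^\top\widehat Nw|\le\Big(\sum_{v,e}\frac{N_{ve}x_v^2}{r_v}\Big)^{1/2}\Big(\sum_{v,e}\frac{N_{ve}w_e^2}{c_e}\Big)^{1/2}\le\|x\|\,\|w\|.\qquad∎$$

**Lemma 2** (From local conditions to drift). *Use the notation of Section A.1.*

*(a) Suppose $\theta>0$ and $P_v,Q_e\ge0$ satisfy, for all $v$ and $e$,*
$$|\phi_{ve}|\le\sqrt{P_vQ_e},\qquad P_v+\theta(s_v+s'_v)\le\rho,\qquad Q_e+\theta^{-1}(t_e+t'_e)\le\rho.$$
*Then $\|\widehat H-\widehat{H'}\|\le\rho$.*

*(b) If $\|\widehat H-\widehat{H'}\|\le\rho\le1$, then $\|L_H-L_{H'}\|\le1-(1-\rho)^2$.*

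*Proof.* (a) By (3),
$$|\widehat{H'}_{ve}-\widehat H_{ve}|\le\sqrt{P_vQ_e}\,\widehat K_{ve}+\sqrt{s_vt_e}\,\widehat R_{ve}+\sqrt{s'_vt'_e}\,\widehat J_{ve}.$$
Fix unit vectors $x,w$. Write $\langle f\rangle=\sum_vf_vx_v^2$ for a function on nodes, and $\langle f\rangle=\sum_ef_ew_e^2$ for a function on hyperedges. Apply Lemma 1 to each of the three terms, and then AM–GM:
$$\begin{aligned}|x^\top(\widehat{H'}-\widehat H)w|&\le\sqrt{\langle P\rangle\langle Q\rangle}+\sqrt{\langle s\rangle\langle t\rangle}+\sqrt{\langle s'\rangle\langle t'\rangle}\\&\le\tfrac12\langle P+\theta(s+s')\rangle+\tfrac12\langle Q+\theta^{-1}(t+t')\rangle\le\rho.\end{aligned}$$

(b) For a unit vector $x$, the numbers $\|\widehat H^\top x\|$ and $\|\widehat{H'}^\top x\|$ lie in $[0,1]$ and differ by some $\eta\le\rho$. Their sum is then at most $2-\eta$. So
$$|x^\top(L_H-L_{H'})x|\le\eta(2-\eta)\le\rho(2-\rho).$$
Since $L_H-L_{H'}$ is symmetric, this bounds its norm. ∎

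**Lemma 3** (Existence of chains). *Prescribe a positive integer row sum and a positive integer column sum for each block $V_i\times E_i$ $(i\le\ell)$ and $V_i\times E_{i+1}$ $(i<\ell)$. For suitable sizes of the classes, some binary matrix supported on these blocks has the prescribed sums, and any two of its columns share at most one nonzero row.*

*Proof.* A block on $V\times E$ with sums $(r,c)$ requires $r|V|=c|E|$. The blocks connect the classes along the path $E_1,V_1,E_2,\dots,E_\ell,V_\ell$, so these equations can be solved one after another in positive rationals. Scale the solution so that every size is an integer divisible by all prescribed sums. Fill each block with a direct sum of $|V|/c=|E|/r$ all-ones matrices of shape $c\times r$.

For the last property we use a voltage lift (Gross & Tucker, 1987). Let $\mathcal I$ be the set of incidences, and let $\mathbf 1_i$, $i\in\mathcal I$, be the standard basis of $\mathbb F_2^{\mathcal I}$. Take nodes $(v,z)$ and hyperedges $(e,z)$ for $z\in\mathbb F_2^{\mathcal I}$. For each incidence $i=(v,e)$, put $(v,z)$ in $(e,z+\mathbf 1_i)$. All block row and column sums are preserved.

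The projection to the original incidence graph is injective on neighborhoods. A 4-cycle in the lift would therefore project to a 4-cycle. The four distinct basis vectors on that cycle would have to sum to zero, which is impossible. ∎

**Lemma 4** (Powers of positive contractions). *Let $0\preceq M,M'\preceq I$ and $\|M-M'\|\le1-c$ with $c\in[0,1]$. Then $\|M^k-M'^k\|\le1-c^k$ for every integer $k\ge1$.*

*Proof.* We use induction on $k$, the case $k=1$ being the hypothesis. Let $k\ge2$, and suppose that $\lambda=\|M^k-M'^k\|>1-c^k$. After exchanging $M$ and $M'$ if necessary, some unit vector $x$ satisfies $x^\top(M^k-M'^k)x=\lambda$. Jensen's inequality in an eigenbasis of $M'$ gives
$$\|M'x\|^k\le x^\top M'^kx\le1-\lambda<c^k,$$
so $\|M'x\|<c$. Now use the identity
$$M^k-M'^k=M^{k-1}(M-M')+(M^{k-1}-M'^{k-1})M'.$$
With the induction hypothesis, it gives $\lambda\le(1-c)+(1-c^{k-1})c=1-c^k$, a contradiction. ∎
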